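\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{bibrem}{Bibliographic remark}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A telescoping proof of convergence for \\
generalized mean shift with triangular profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean shift with a triangular kernel profile repeatedly replaces an estimate
with a center of the data points lying in a window around it. Razakarivony and
Barrau proved that this process stops after finitely many steps, whatever the
distance. Their proof follows first the growth of a density, then the shrinking
of the set of points in the window. We give a proof which needs neither. A data
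point is farther from the estimate when it leaves the window than when it
enters, and one telescoping sum turns this remark into the theorem. The same sum
shows that median shift and Wasserstein median shift stop for every
non-increasing weighting function, even with sample-dependent bandwidths.
\end{abstract}

\section{Introduction}

Mean shift, which goes back to \cite{fukunaga}, clusters data points
$x_1,\dots,x_N$ by moving an estimate $\hat{x}_n$ uphill on a density of the form
\begin{equation}
\label{eq:density}
f(x)=\sum_{i=1}^N k\big(d(x,x_i)\big).
\end{equation}
The \emph{profile} $k$ is convex and non-increasing, and the bandwidth is
absorbed in $d$. Classically $d$ is the squared Euclidean distance. Other choices
were suggested in \cite{fashing}. The $L_1$ distance gives median shift
\cite{shapira}, and the Wasserstein distance between histograms gives
Wasserstein median shift \cite{rb}.

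For the squared Euclidean distance and the triangular profile
$k(u)=\max(1-u,0)$, termination was proved in \cite{comaniciu} and \cite{huang};
see \cite{yamasaki} for a review and for other Euclidean kernels. The work
closest to ours is that of Razakarivony and Barrau \cite{rb}, whose main theorem
extends termination to an arbitrary $d$. Theirs is the simplest proof we know of
in this generality. The present note makes two contributions:
\begin{enumerate}
\item We prove their theorem, at full strength, by evaluating one sum in two
ways. The proof uses no lemma and does not involve $f$.
\item We apply the same argument to other profiles and to sample-dependent
bandwidths, the two directions proposed at the end of \cite{rb}.
\end{enumerate}

Section~\ref{sect:overview} recalls the algorithm and the earlier arguments.
Section~\ref{sect:triangular} gives the proof, followed by the applications.
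Section~\ref{sect:example} shows on a small dataset the difficulty which the
proof avoids.

\section{An overview of the existing theory}
\label{sect:overview}

We fix the setting in \ref{sect:setting} and describe the known proofs in
\ref{sect:known}. No result quoted here is used in our proofs.

\subsection{The iteration for a general distance}
\label{sect:setting}

Let $X$ be any set containing the data, and let $d:X\times X\to\RR$ be any
function. The triangular profile gives weight $1$ to the points at distance less
than $1$ from the estimate, and weight $0$ to the others. Starting from any
$\hat{x}_0\in X$, the iteration of \cite{rb} is
\begin{equation}
\label{eq:iteration}
C_n=\{i : d(\hat{x}_n,x_i)<1\},
\qquad
\hat{x}_{n+1}=\mu(C_n)\in\argmin_{x\in X}\sum_{i\in C_n}d(x,x_i).
\end{equation}
As in \cite{rb}, the definition presupposes that minimizers exist, and $\mu$ is
a fixed rule selecting one from the index set alone. The set $C_n$ may be empty,
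in which case every point is a minimizer. An index $i\in C_n$ is \emph{active}
at step $n$. A sequence is \emph{stationary} if it is constant from some step on.

\subsection{Convergence through the growth of the density}
\label{sect:known}

For the squared Euclidean distance, $f$ increases strictly each time the
estimate moves to the mean of its active points \cite[Lemma~5]{huang}, and there
are finitely many such means. For a general $d$, the estimate can move while $f$
stays constant (see Section~\ref{sect:example}). The proof of \cite{rb} deals
with this in four stages, where the numbering refers to that paper:
\begin{enumerate}
\item Convexity of $k$ yields lower bounds $\hat{f}_n\leq f$, which show that
$f(\hat{x}_n)$ is non-decreasing (Lemma~1 and Proposition~1).
\item Since $\mu$ takes finitely many values, $f(\hat{x}_n)$ is stationary
(Proposition~2).
\item A four-term identity over $C_n\cup C_{n+1}$ shows that $f$ increases
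strictly when an index becomes active (Proposition~3).
\item Hence $C_n$ eventually decreases for inclusion, and a second monotonicity
argument, on its cardinality, makes it stationary.
\end{enumerate}
These stages are elementary and can be written more briefly, but the argument
still needs two monotone quantities and an equality case to link them. We keep
only its two inputs, the finite range of $\mu$ and the minimality of
$\hat{x}_{n+1}$. The table compares the two proofs.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & Proof of \cite{rb} & Section~\ref{sect:main} \\
\hline
Auxiliary functions on $X$ & $f$ and the $\hat{f}_n$ & none \\
\hline
Monotone quantities & $f(\hat{x}_n)$, then $|C_n|$ & none \\
\hline
Finiteness arguments & two & one \\
\hline
Intermediate results & one lemma, three propositions & none \\
\hline
\end{tabular}
\end{center}

\section{Convergence with triangular profile}
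\label{sect:triangular}

The whole proof is in Section~\ref{sect:main}. Sections~\ref{sect:profiles} and
\ref{sect:median} are extensions on which it does not depend.

\subsection{Main result}
\label{sect:main}

\begin{bibrem}
The statement below is Theorem~1 of \cite{rb}. Excluding cycles by summing over
a period, one coordinate at a time, is a classical technique for threshold
networks. It is due to Goles and Olivos \cite{goles}, and was connected to
convexity by Poljak and Turz\'ik \cite{poljak}. Telescoping between entrance and
exit times is also the idea of Doob's upcrossing inequality. Our contribution is
the application of these ideas to mean shift, which we have not seen elsewhere.
\end{bibrem}

\begin{theorem}
\label{thm:main}
For every function $d$ and every starting point, the sequence $\hat{x}_n$ of
Eq.~\eqref{eq:iteration} is stationary.
\end{theorem}

\begin{proof}
There are finitely many index sets, so $\hat{x}_{m+p}=\hat{x}_m$ for some $m$ and
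some $p\geq1$. Each estimate determines the next, so from step $m$ on the
sequence runs around a cycle $P=\{m,\dots,m+p-1\}$, whose steps we read modulo
$p$.

Write $d_{i,n}=d(\hat{x}_n,x_i)$. Minimality of $\hat{x}_{n+1}$ gives
$\sum_{i\in C_n}(d_{i,n+1}-d_{i,n})\leq0$. Summing over $n\in P$ and grouping the
terms by data point, we get
\begin{equation}
\label{eq:sum}
\sum_{i=1}^N S_i\leq 0,
\qquad\text{where}\qquad
S_i=\sum_{n\in P\,:\,i\in C_n}(d_{i,n+1}-d_{i,n}).
\end{equation}
If $i$ is active at every step of the cycle, or at none, then $S_i=0$. Otherwise,
the steps at which $i$ is active split into maximal arcs $a,a+1,\dots,b-1$. Each
arc telescopes to $d_{i,b}-d_{i,a}$, which is positive because
$d_{i,a}<1\leq d_{i,b}$. So $S_i>0$.

By \eqref{eq:sum}, this second case never occurs. Thus $C_n$ is the same for all
$n\geq m$, and so is $\hat{x}_{n+1}=\mu(C_n)$.
\end{proof}

\subsection{Application 1: Other profiles and bandwidths}
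\label{sect:profiles}

The threshold $1$ served only to make a point closer when it is active than when
it is not. Every level of a non-increasing weighting function has this property.
Let us therefore give each data point its own non-increasing function
$g_i:\RR\to\RR_{\geq0}$. For instance, a convex non-increasing profile $k$ and a
bandwidth $h_i$ give $g_i(u)=-k'(u/h_i)/h_i$. With
$\alpha_{i,n}=g_i(d_{i,n})$ and a fixed selection rule $\mu$, the iteration
becomes
\begin{equation}
\label{eq:weighted}
\hat{x}_{n+1}=\mu(\alpha_{1,n},\dots,\alpha_{N,n})
\in\argmin_{x\in X}\sum_{i=1}^N\alpha_{i,n}\,d(x,x_i).
\end{equation}

\begin{prop}
\label{prop:weighted}
If the sequence of Eq.~\eqref{eq:weighted} takes finitely many values, then it is
stationary.
\end{prop}

\begin{proof}
The sequence again ends in a cycle $P$. For $t\geq0$, define the step function
\[
S_i(t)=\sum_{n\in P\,:\,\alpha_{i,n}>t}(d_{i,n+1}-d_{i,n}).
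\]
Minimality of $\hat{x}_{n+1}$ gives
\[
\sum_{i=1}^N\int_0^\infty S_i(t)\,\mathrm{d}t
=\sum_{n\in P}\sum_{i=1}^N\alpha_{i,n}(d_{i,n+1}-d_{i,n})\leq0 .
\]
Let $I_i=[\min_{n\in P}\alpha_{i,n},\,\max_{n\in P}\alpha_{i,n})$. For
$t\notin I_i$, the sum $S_i(t)$ runs over the whole cycle or is empty, so it
vanishes. For $t\in I_i$, it splits into maximal arcs $a,\dots,b-1$. Each has
$g_i(d_{i,a})>t\geq g_i(d_{i,b})$, hence $d_{i,a}<d_{i,b}$, and so $S_i(t)>0$.
Every $I_i$ must therefore be empty. The weights are then constant on the cycle,
and so is $\hat{x}_{n+1}$.
\end{proof}

The inequality $\int S_i\geq0$ is the classical cyclic monotonicity of monotone
functions on the line \cite[Section~24]{rockafellar}. The hypothesis of
Proposition~\ref{prop:weighted} holds for every $d$ when each $g_i$ takes
finitely many values, in particular for the triangular profile with arbitrary
bandwidths $h_i$. It also holds when $X$ is the dataset itself, which is the
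medoid shift studied in \cite{sheikh}.

\subsection{Application 2: Median shift and Wasserstein median shift}
\label{sect:median}

For real numbers $u_i$ and weights $\alpha_i\geq0$ of sum $A>0$, the lower
weighted median is the least $s$ such that $\sum_{i:u_i\leq s}\alpha_i\geq A/2$.
It is one of the $u_i$, and it is non-decreasing in each of them. It minimizes
the convex function $s\mapsto\sum_i\alpha_i|s-u_i|$, whose right derivative is
$2\sum_{i:u_i\leq s}\alpha_i-A$. Taken coordinate by coordinate, it thus gives a
rule $\mu$ for $X=\RR^q$ and $d(x,y)=\|x-y\|_1$. When $A=0$ we let $\mu$ return
$x_1$. This defines median shift for general weights.

For normalized histograms on $q$ bins with unit spacing, the Wasserstein distance
$W_1$ is the $L_1$ distance between the cumulated histograms. Following
\cite{rb}, Wasserstein median shift is median shift applied to these. The
properties above show that a weighted median of non-negative, non-decreasing
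vectors ending in $1$ is again such a vector, so the estimates remain cumulated
histograms.

\begin{prop}
\label{prop:median}
With this rule $\mu$, median shift and Wasserstein median shift are stationary for
all non-increasing weighting functions $g_1,\dots,g_N\geq0$.
\end{prop}

\begin{proof}
For $n\geq1$, each coordinate of the estimate equals the corresponding coordinate
of a data vector. This leaves at most $N^q$ values, and
Proposition~\ref{prop:weighted} applies.
\end{proof}

This includes exponential weights, for which \cite{rb} obtains convergence of the
values $f(\hat{x}_n)$ only.

\section{A numerical illustration}
\label{sect:example}

Take $X=\RR$, $d(x,y)=|x-y|$, the triangular profile, and the eight data points
\[
0,\ 0,\ 0,\ \tfrac18,\ \tfrac38,\ \tfrac54,\ \tfrac54,\ \tfrac54 .
\]
Let $\mu$ be the usual median, which averages the two middle values of a sample of
even size. Starting from the data point $3/8$, Eq.~\eqref{eq:iteration} gives:

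\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$n$ & $0$ & $1$ & $2$ & $\geq 3$ \\
\hline
$\hat{x}_n$ & $3/8$ & $1/4$ & $0$ & $0$ \\
\hline
$|C_n|$ & $8$ & $5$ & $5$ & $5$ \\
\hline
$f(\hat{x}_n)$ & $4$ & $4$ & $9/2$ & $9/2$ \\
\hline
\end{tabular}
\end{center}

The first step changes both the estimate and the active set while leaving $f$
unchanged, and the estimate then moves again. The Euclidean argument by strict
growth therefore fails for median shift, already on the line. Stages 3 and 4 of
Section~\ref{sect:known} are there to handle such steps. In
Eq.~\eqref{eq:sum} they need no separate treatment, since a point leaving at
distance exactly $1$ has still entered at a smaller distance.

\section{Conclusion and perspectives}

Termination of generalized mean shift with triangular profile follows from one
sum over a cycle. The sum is non-positive when read step by step. When read point
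by point, it is positive unless the active set is constant. For general weights,
the same argument gives termination whenever the estimates range over a finite
set. It does not decide convergence when they take infinitely many values, and it
bounds the number of steps only by the size of that finite set. Sharper bounds
for median shift would be a natural next question.

\end{document}
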